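# Locating Sources for Arbitrary Flow Demands in Nearly Maximum-Flow Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of placing sources of minimum total cost in an undirected network with $n$ vertices and $m$ edges so that every vertex $v$ can receive $d(v)$ units of flow. For uniform costs and arbitrary demands, Arata, Iwata, Makino and Fujishige gave an $O(nM)$ time algorithm, where $M$ is the time for one maximum flow computation. We reduce this case deterministically to Gomory–Hu tree computations on networks of total size $O(m\log^2 n)$. With one more logarithmic factor, we handle all costs under which a vertex of larger demand is never more expensive. For integral capacities at most $U$, known Gomory–Hu tree and flow algorithms then solve both cases in $M\log^{O(1)}(mU)$ time. This is $m\log^{O(1)}(mU)$ expected time, and deterministic $m^{1+o(1)}$ time if $U$ is polynomially bounded. Conversely, $O(\log(mU))$ uniform cost instances determine a maximum flow value.

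## 1. Introduction

Let $\mathcal N=(G,u,d,c)$ consist of an undirected graph $G=(V,E)$, capacities $u:E\to\mathbf R_+$, demands $d:V\to\mathbf R_+$ and costs $c:V\to\mathbf R_+$. Put $n=|V|$ and $m=|E|$. We assume $m\ge n\ge2$, adding edges of capacity zero if necessary. Write $\lambda(S,v)$ for the largest amount of flow that can be sent from $S\subseteq V$ to $v$, with $\lambda(S,v)=+\infty$ if $v\in S$. The problem SOURCE LOCATION is

$$\min\Big\{\sum_{v\in S}c(v)\ \Big|\ S\subseteq V,\ \ \lambda(S,v)\ge d(v)\ \text{ for all } v\in V\Big\}. \tag{1.1}$$

Tamura et al. [15] solved the case of constant $c$ by a greedy algorithm in $O(n^2M)$ time, where $M$ is the time needed for a maximum flow. Arata et al. [3] reduced this to $O(nM)$. They also solved the case of constant $d$ in $O(n(m+n\log n))$ time and proved that the general problem is NP-hard. Sakashita, Makino and Fujishige [12] later showed strong NP-hardness.

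For constant $d$, the problem reduces to finding the extreme sets of the network. Cen, Li and Panigrahi [7] do this in randomized near-linear time for polynomially bounded integral capacities. For arbitrary $d$, the sets that a solution must meet can overlap and can be exponentially many. To our knowledge, $O(nM)$ has remained the best bound in this case. It is of order at least $nm$, however fast maximum flows are computed.

In this paper we replace the factor $n$ by a polylogarithmic factor when the capacities are integral and polynomially bounded. Let $\Gamma(m)$ be the time needed for a Gomory–Hu tree. We show that the uniform cost case can be solved in $O(\Gamma(m)\log^2n)$ time (Theorem 3.4). We then consider costs that are *monotone*, in the sense that

$$d(v)<d(w)\ \Longrightarrow\ c(v)\ge c(w)\qquad(v,w\in V). \tag{1.2}$$

This condition includes both constant $c$ and constant $d$. Under it, the greedy algorithm with suitable tie-breaking is still optimal, and we compute its output in $O(\Gamma(m)\log^3n)$ time (Theorem 4.7).

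Both reductions are deterministic and hold for real data. The fast bounds on $\Gamma$ that we use require integral capacities. They come from a line of work [2, 1] that led to the reduction to maximum flows by Probst Gutenberg and Yuan [11], and from the flow algorithms of [6, 16]. Table 1 shows the resulting bounds, with the new ones in bold. For arbitrary real capacities we claim only the two reductions.

**Table 1.** SOURCE LOCATION with arbitrary demands.

| | $c$ constant | $c$ monotone |
|---|---|---|
| Earlier bound | $O(nM)$ [3] | $O(nM)$, by the method of [3] |
| Real capacities | $\boldsymbol{O(\Gamma(m)\log^2n)}$ | $\boldsymbol{O(\Gamma(m)\log^3n)}$ |
| Integral capacities at most $U$ | $\boldsymbol{\tilde O(M)}$; expected $\boldsymbol{\tilde O(m)}$ | the same |
| Integral capacities at most $n^{O(1)}$ | deterministic $\boldsymbol{m^{1+o(1)}}$ | the same |

Throughout, $\tilde O$ hides factors polylogarithmic in $mU$.

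The closest earlier work on our method concerns subtree hypergraphs. Sakashita, Makino, Nagamochi and Fujishige [13] proved, in a more general setting, that the minimal sets that a solution must meet are subtrees of a common tree. Such a structure was used for directed networks by Bárász, Becker and Frank [4] and by van den Heuvel and Johnson [9]. The latter find a minimum transversal of a subtree hypergraph with $O(n^3)$ feasibility tests.

We take a Gomory–Hu tree as the common tree and apply the classical leaf-to-root rule for hitting subtrees. Heavy paths [14] and doubling search [5] are standard as well. Our contribution has two parts. The first is a schedule of local feasibility tests whose total size is near-linear. The second is a correspondence between the leaf-to-root solution and the greedy solution, which lets us recover the latter by divide and conquer.

Section 2 describes the tree structure and the local test. Section 3 treats uniform costs, and Section 4 treats monotone costs. Section 5 shows that the uniform cost case is as hard as computing a maximum flow value.

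## 2. Deficient Sets and Cut Trees

For $X\subseteq V$, let $\kappa(X)$ be the total capacity of the edges with exactly one end in $X$. For all $X,Y\subseteq V$ we have

$$\kappa(X)+\kappa(Y)\ge\kappa(X\cap Y)+\kappa(X\cup Y), \tag{2.1}$$

$$\kappa(X)+\kappa(Y)\ge\kappa(X-Y)+\kappa(Y-X). \tag{2.2}$$

A set $X\subseteq V$, possibly $V$ itself, is *deficient* if $\kappa(X)<d(v)$ for some $v\in X$. Let $\mathcal W$ be the family of inclusion-minimal deficient sets. For $A\subseteq V$, put $\mathcal W(A)=\{W\in\mathcal W\mid W\subseteq A\}$. A *transversal of $A$* is a subset of $A$ that meets every member of $\mathcal W(A)$. By the max-flow min-cut theorem, the feasible solutions of (1.1) are exactly the transversals of $V$.

A *cut tree*, or Gomory–Hu tree [8], is a tree $T$ on $V$ such that, for every edge $ab$ of $T$, the two components of $T-ab$ form a minimum $a$–$b$ cut of the network. Label $ab$ by the capacity of this cut. Then $\lambda(x,y)$ is the least label on the $x$–$y$ path of $T$.

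We compute one cut tree $T$ of $\mathcal N$ and keep it fixed. A *subtree* is a nonempty vertex set that is connected in $T$. The *components* of a vertex set are always taken in $T$. The next lemma makes the tree of [13] explicit for our problem.

**Lemma 2.1:** *Every $W\in\mathcal W$ is a subtree.*

**Proof.** Choose $v\in W$ with $\kappa(W)<d(v)$, and let $x\notin W$. Let $C$ be the component of $V-\{x\}$ containing $v$, and let $a$ be the neighbor of $x$ in $C$. The set $W\cup C$ contains $a$ but not $x$, so $\kappa(W\cup C)\ge\lambda(a,x)=\kappa(C)$. By (2.1),

$$\kappa(W\cap C)\le\kappa(W)<d(v).$$

Thus $W\cap C$ is deficient, and minimality gives $W\subseteq C$. Hence no vertex outside $W$ lies on a path of $T$ between two vertices of $W$. □

Suppose that a subtree $A$ has been given a root. For $s\in A$, let $A_s$ be the set of descendants of $s$ in $A$, including $s$. Unless we say otherwise, a subtree of $A$ is rooted at its vertex nearest to the root of $A$. Lemma 2.1 implies that, for $X\in\mathcal W(A)$ and $s\in A$,

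$$X\cap A_s\neq\emptyset\ \text{ and }\ s\notin X\quad\Longrightarrow\quad X\subseteq A_s. \tag{2.3}$$

Let $\Gamma(k)$ bound the time for computing a cut tree of a network with at most $k$ vertices and at most $k$ edges, whose total capacity is at most that of $\mathcal N$. We make the usual assumptions that $\Gamma(k)\ge k$, that $\Gamma(k)/k$ is nondecreasing, and that $\Gamma(2k)=O(\Gamma(k))$. Define

$$\operatorname{vol}(A)=\sum_{v\in A}(1+\deg v),$$

where $\deg v$ is the number of edges of $G$ at $v$. To *test* $A$ is to decide whether $A$ contains a deficient set, that is, whether $\mathcal W(A)\ne\emptyset$.

**Lemma 2.2:** *A nonempty set $A$ can be tested in $O(\Gamma(\operatorname{vol}(A)))$ time. If it contains a deficient set, one is found within the same bound.*

**Proof.** Form a network $\mathcal N_A$ on $A$ and a new vertex $r$. Keep each edge that has an end in $A$, and replace any end outside $A$ by $r$. This takes $O(\operatorname{vol}(A))$ time. For $v\in A$, the maximum flow value between $r$ and $v$ in $\mathcal N_A$ equals

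$$\min\{\kappa(X)\mid v\in X\subseteq A\}.$$

So $A$ contains a deficient set if and only if this value is less than $d(v)$ for some $v\in A$. All these values are obtained by one traversal, starting at $r$, of a cut tree of $\mathcal N_A$. For a violating $v$, an edge of least label on the $r$–$v$ path gives a deficient set. □

The *work* of an algorithm is the total volume of the sets that it tests, plus the number of its other elementary steps. Since $\operatorname{vol}(V)\le3m$, an algorithm with work $K\ge m$ runs in time

$$O\big(K\,\Gamma(m)/m\big), \tag{2.4}$$

including the construction of $T$.

## 3. The Uniform Cost Case

### 3.1. A Leaf-to-Root Algorithm

Let $A$ be a rooted subtree. A transversal $S$ of $A$ is called *rooted* if for each $s\in S$ there is a set $W_s\in\mathcal W(A)$ with

$$W_s\subseteq A_s,\qquad W_s\cap S=\{s\}. \tag{3.1}$$

For $s\in S$, let $R_s$ be the set of vertices whose nearest ancestor in $S$ is $s$. Here a vertex counts as its own ancestor. The sets $R_s$ are pairwise disjoint.

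**Lemma 3.1:** *If $S$ is a rooted transversal of $A$, then $W_s\subseteq R_s$ for all $s\in S$. Consequently, the sets $W_s$ are pairwise disjoint and $S$ is a smallest transversal of $A$.*

**Proof.** Let $t\in S$ be a proper descendant of $s$. The set $W_s$ does not contain $t$, and it is not contained in $A_t$. By (2.3) it is disjoint from $A_t$. Hence $W_s\subseteq R_s$. Every transversal needs one vertex in each of the $|S|$ disjoint sets $W_s$. □

The following algorithm finds a rooted transversal.

**Algorithm SWEEP$(A)$**

**Input:** A rooted subtree $A$.

**Step 0:** Walk from the root to a leaf, always moving to a child with the most descendants. Let $P=\{p_1,\dots,p_k\}$ be this path, numbered from the leaf to the root. Let $L_i$ consist of $p_i$ and the components of $A-P$ adjacent to $p_i$. Write $L[a,b]=L_a\cup\dots\cup L_b$, which is empty if $b<a$.

**Step 1:** Let $S'$ be the union of SWEEP$(B)$ over the components $B$ of $A-P$. Put $S:=S'$ and $a:=1$.

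**Step 2:** Find the least $b$ with $a\le b\le k$ such that $L[a,b]-S'$ contains a deficient set. If there is none, return $S$.

**Step 3:** Put $S:=S\cup\{p_b\}$ and $a:=b+1$, and go to Step 2. □

**Lemma 3.2:** *SWEEP$(A)$ returns a rooted transversal of $A$.*

**Proof.** We use induction on $|A|$. By Lemma 2.1 and the induction hypothesis, $S'$ meets every member of $\mathcal W(A-P)$. Each $s\in S'$ has a set satisfying (3.1) inside its component of $A-P$. Adding vertices of $P$ to the solution does not affect this set.

Suppose that $p_b$ is selected, and let $a$ be the index used in that execution of Step 2. Take $W\in\mathcal W(L[a,b]-S')$. By the choice of $b$, the set $W$ meets $L_b$. If $p_b\notin W$, then $W$ lies in a component of $A-P$, and so meets $S'$, which is impossible. Thus $p_b\in W$. Moreover $W\subseteq A_{p_b}$, and $p_b$ is the only vertex of $P$ in $L[a,b]$ that is ever selected. So $W$ satisfies (3.1) for $p_b$.

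Finally, suppose that some $X\in\mathcal W(A)$ misses the output. Then $X$ meets $P$. As $X$ is a subtree, we have $X\cap P=\{p_i,\dots,p_j\}$ and $X\subseteq L[i,j]-S'$ for some $i\le j$. Consider the last execution of Step 2 with $a\le i$. Since $X\subseteq L[a,j]-S'$, it finds an index $b\le j$. Since it is the last such execution, $b\ge i$. Therefore $p_b\in X$ is selected, a contradiction. □

### 3.2. An Efficient Implementation

Step 2 may be executed many times on one path, so we cannot afford to test all of $L[a,k]$ each time. We instead grow the tested set by volume.

**Lemma 3.3:** *SWEEP$(A)$ can be implemented with $O(\operatorname{vol}(A)\log^2n)$ work.*

**Proof.** Store $L_1,\dots,L_k$ consecutively in an array, together with their volumes. Consider an execution of Step 2 with $a\le k$. For $j=0,1,2,\dots$, let $b_j$ be the largest index in $\{a-1,\dots,k\}$ with $\operatorname{vol}(L[a,b_j])\le2^j$, and test $L[a,b_j]-S'$. Stop as soon as a deficient set is found or $b_j=k$. If a deficient set is found, determine $b$ by binary search in $\{a,\dots,b_j\}$.

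Put $\beta=b$ if $b$ exists, and $\beta=k$ otherwise. The doubling stops no later than the first $j$ with $2^j\ge\operatorname{vol}(L[a,\beta])$. Hence it takes $O(\operatorname{vol}(L[a,\beta]))$ work in total. The binary search makes $O(\log n)$ tests, each of volume at most $2\operatorname{vol}(L[a,\beta])$.

The sets $L[a,\beta]$ of different executions are disjoint. So the work outside the recursive calls is $O(\operatorname{vol}(A)\log n)$. The components of $A-P$ are disjoint, and each has at most $|A|/2$ vertices by the choice of $P$. The recursion therefore has $O(\log n)$ levels, each of total volume at most $\operatorname{vol}(A)$. □

Root $V$ arbitrarily and run SWEEP$(V)$. Testing the sets $R_s$ afterwards adds only $O(m)$ work and yields a deficient set in each of them. With (2.4), this gives our first result.

**Theorem 3.4:** *For constant $c$ and arbitrary $d$, SOURCE LOCATION can be solved in $O(\Gamma(m)\log^2n)$ time. The algorithm returns an optimal set $S$ together with $|S|$ pairwise disjoint deficient sets, which certify its optimality.*

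The same algorithm solves the undirected *external network problem* [10, 13] with pairwise requirements. Here we are given $q$ pairs $\{v,w\}$ with requirements $\rho(v,w)$. We seek a smallest $S\subseteq V$ such that, after the vertices of $S$ are identified, each pair has flow value at least $\rho(v,w)$. A pair inside $S$ counts as satisfied.

**Corollary 3.5:** *The external network problem can be solved in $O\big((\Gamma(m+q)+(m+q)\log n)\log^2n\big)$ time.*

**Proof.** For this proof, call $X$ deficient if some given pair has exactly one end in $X$ and $\kappa(X)<\rho(v,w)$. After the identification, every cut has a side disjoint from $S$. Hence $S$ is feasible if and only if it meets all deficient sets. The proof of Lemma 2.1 applies with $v$ the end of the pair in $W$, because $W\cap C$ still contains $v$ and not $w$.

Include in $\operatorname{vol}(\{v\})$ the number of given pairs containing $v$. To test $A$, compute a cut tree of $\mathcal N_A$ and check every pair with an end in $A$, replacing an end outside $A$ by $r$. These path-minimum queries take $O(\operatorname{vol}(A)\log n)$ additional time. Lemmas 3.1–3.3 use only the subtree property and the test, so the bound follows. □

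## 4. The Monotone Cost Case

### 4.1. The Greedy Solution

Fix a linear order $\prec$ on $V$ along which $d$ is nondecreasing. Let $\operatorname{top}(X)$ be the last vertex of a nonempty set $X$. The next lemma is due to Tamura et al. [15]; see also [3, Lemma 3.1].

**Lemma 4.1:** *If $X,Y\in\mathcal W$ intersect and $\operatorname{top}(X)\preceq\operatorname{top}(Y)$, then $\operatorname{top}(X)\in Y$.*

**Proof.** Put $x=\operatorname{top}(X)$ and $y=\operatorname{top}(Y)$. If $x\notin Y$, then $x\prec y$ and so $y\notin X$. By (2.2), $\kappa(X-Y)+\kappa(Y-X)<d(x)+d(y)$. Hence $X-Y$ or $Y-X$ is deficient, contrary to minimality. □

For $A\subseteq V$, define $\gamma(A)$ by scanning $A$ in increasing order. A vertex $v$ is selected if some $W\in\mathcal W(A)$ with $\operatorname{top}(W)=v$ contains no vertex selected earlier.

The greedy algorithm of [15, 3] starts from $V$ and deletes vertices in increasing order whenever feasibility is preserved. It retains $v$ exactly when some member of $\mathcal W$ meets the current set only in $v$. Its output is therefore $\gamma(V)$.

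Given a transversal $S$ of $A$, a *witness* for $v\in S$ is a set $Y\in\mathcal W(A)$ with $\operatorname{top}(Y)=v$ and $Y\cap S=\{v\}$. The following lemma is essentially the optimality argument of [3].

**Lemma 4.2:**

(i) *$\gamma(A)$ is the unique transversal of $A$ in which every vertex has a witness.*

(ii) *Witnesses for distinct vertices of $\gamma(A)$ are disjoint. In particular, $\gamma(A)$ is a smallest transversal of $A$.*

(iii) *If $c$ is nonincreasing along $\prec$, then $\gamma(V)$ is optimal for (1.1).*

**Proof.** By construction, $\gamma(A)$ is a transversal and each of its vertices has a witness. Let $S$ be any transversal with this property. Then $v\in S$ if and only if some $W\in\mathcal W(A)$ with $\operatorname{top}(W)=v$ misses $\{x\in S\mid x\prec v\}$. This is the rule defining $\gamma(A)$, which proves (i).

If witnesses for $v\prec w$ intersect, Lemma 4.1 puts $v$ in the witness for $w$, which is impossible. This proves (ii). Under the hypothesis of (iii), each $v\in\gamma(V)$ is a cheapest vertex of its witness. Every feasible set meets each of these disjoint witnesses, so (iii) follows. □

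By part (i) and Lemma 2.1,

$$\gamma(A)=\bigcup\{\gamma(B)\mid B\text{ is a component of }A\}. \tag{4.1}$$

A rooted transversal has the same size as $\gamma(A)$, but it may be more expensive. The next lemma pairs the two solutions.

**Lemma 4.3:** *Let $S$ be a rooted transversal of a rooted subtree $A$, and fix a witness $Y_v$ for each $v\in\gamma(A)$. There is a bijection $s\mapsto s^*$ from $S$ to $\gamma(A)$ such that*

$$s^*\in A_s,\qquad Y_{s^*}\cap S=\{s\}\qquad(s\in S).$$

**Proof.** By Lemmas 3.1 and 4.2, $|S|=|\gamma(A)|$. The sets $W_s$ of (3.1) are disjoint and each meets $\gamma(A)$. So each contains exactly one vertex $s^*$ of $\gamma(A)$, and $s\mapsto s^*$ is a bijection with $s^*\in A_s$. In the same way, each $Y_v$ contains exactly one vertex $\sigma(v)$ of $S$, and $\sigma$ is a bijection.

The set $Y_{s^*}$ meets $A_s$. By (2.3), it either contains $s$ or lies in $A_s$. In both cases $\sigma(s^*)\in A_s$. Thus $s\mapsto\sigma(s^*)$ is a permutation of $S$ that sends every vertex to a descendant. A permutation preserves the sum of the depths, so this one is the identity. □

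### 4.2. Flat Transversals

Call a rooted transversal $S$ *flat* if none of its vertices is a proper descendant of another. The sets $A_s$ $(s\in S)$ are then disjoint, and $s^*$ is the only vertex of $\gamma(A)$ in $A_s$. In this situation $s^*$ has a description that does not refer to the other greedy choices.

**Lemma 4.4:** *If $S$ is a flat rooted transversal of $A$, then for every $s\in S$,*

$$s^*=\min\nolimits_\prec\{\operatorname{top}(X)\mid X\in\mathcal W(A),\ X\cap S=\{s\}\}.$$

**Proof.** The set $Y_{s^*}$ belongs to the family on the right, and its top is $s^*$. Any member $X$ of this family contains $t^*$ for some $t\in S$. If $t\ne s$, then (2.3) gives $s\in X\subseteq A_t$, contrary to flatness. Hence $s^*\in X$ and $\operatorname{top}(X)\succeq s^*$. □

For any set $A$ with $\mathcal W(A)\neq\emptyset$, let $\operatorname{first}(A)$ be the earliest top of a member of $\mathcal W(A)$. It is the earliest $v\in A$ for which $\{x\in A\mid x\preceq v\}$ contains a deficient set. Sorting and binary search find it with $O(\operatorname{vol}(A)\log n)$ work.

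**Algorithm FLAT$(A,S)$**

**Input:** A rooted subtree $A$ and a flat rooted transversal $S$ of $A$.

**Step 0:** If $S=\emptyset$, return $\emptyset$. If $|S|=1$, return $\{\operatorname{first}(A)\}$.

**Step 1:** Let $z$ be the deepest vertex with $|A_z\cap S|>|S|/2$. Let $F$ be the union of FLAT$(B,S\cap B)$ over the components $B$ of $A-\{z\}$.

**Step 2:** If $A-F$ contains no deficient set, return $F$.

**Step 3:** Put $v:=\operatorname{first}(A-F)$, and find the $s\in S$ with $v\in A_s$. Return $(F-A_s)\cup\{v\}$. □

**Lemma 4.5:** *FLAT$(A,S)$ returns $\gamma(A)$ with $O(\operatorname{vol}(A)\log^2n)$ work.*

**Proof.** We use induction on $|S|$. The case $S=\emptyset$ is immediate, and the case $|S|=1$ follows from Lemma 4.4.

Let $|S|\ge2$. Then $A_z$ contains at least two vertices of $S$, so by flatness $z$ belongs to no $A_s$ with $s\in S$. Each such $A_s$ therefore lies in a single component of $A-\{z\}$. It follows that, for every component $B$, the set $S\cap B$ is a flat rooted transversal of $B$. The choice of $z$ gives $|S\cap B|\le|S|/2$.

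By the induction hypothesis and Lemma 4.4 applied to the components, $F=\{s^\circ\mid s\in S\}$, where $s^\circ\in A_s$ and

$$s^\circ=\min\nolimits_\prec\{\operatorname{top}(X)\mid X\in\mathcal W(A),\ X\cap S=\{s\},\ z\notin X\}.$$

Comparing this with Lemma 4.4 for $A$, we get $s^*\preceq s^\circ$, with equality whenever $z\notin Y_{s^*}$. The witnesses are disjoint, so at most one of them contains $z$. Hence $s^*\ne s^\circ$ for at most one $s$.

If there is no such $s$, then $F=\gamma(A)$, and Step 2 returns it. Otherwise

$$F=(\gamma(A)-\{s^*\})\cup\{s^\circ\},\qquad s^*\prec s^\circ.$$

The witness $Y_{s^*}$ misses $F$, so Step 3 is reached. Every $X\in\mathcal W(A)$ with $\operatorname{top}(X)\prec s^*$ meets $\gamma(A)-\{s^*\}$, which is contained in $F$. Therefore $\operatorname{first}(A-F)=s^*$, and Step 3 returns $\gamma(A)$.

A call takes $O(\operatorname{vol}(A)\log n)$ work outside its recursive calls. The recursion has depth $O(\log n)$, and the subtrees at one level are disjoint. □

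### 4.3. The General Algorithm

We now root the subtree at a centroid and apply FLAT to the uppermost vertices of a rooted transversal. We show that this finds every greedy vertex whose witness contains the centroid, so that the centroid can then be removed.

**Algorithm SELECT$(A)$**

**Input:** A subtree $A$.

**Step 0:** Choose $z\in A$ such that every component of $A-\{z\}$ has at most $|A|/2$ vertices. Root $A$ at $z$.

**Step 1:** Put $S:=$ SWEEP$(A)$. Let $S_0$ be the set of vertices of $S$ that have no proper ancestor in $S$. Put $D:=S-S_0$ and $A':=A-\bigcup_{t\in D}A_t$.

**Step 2:** Put $F:=$ FLAT$(A',S_0)$.

**Step 3:** Return the union of $F$ and the sets SELECT$(B)$, taken over the components $B$ of $A-(F\cup\{z\})$. □

**Lemma 4.6:** *SELECT$(A)$ returns $\gamma(A)$ with $O(\operatorname{vol}(A)\log^3n)$ work.*

**Proof.** We use induction on $|A|$, and the notation of Lemma 4.3 for $A$ and $S$. The set $A'$ is a subtree containing $z$, and $A'\cap S=S_0$.

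Suppose that $X\in\mathcal W(A)$ and $X\cap S=\{s\}$ with $s\in S_0$. If $X$ met $A_t$ for some $t\in D$, then (2.3) would give $s\in A_t$, contrary to $s\in S_0$. So $X\subseteq A'$. In particular,

$$W_s\subseteq A',\qquad Y_{s^*}\subseteq A'\qquad(s\in S_0).$$

The first inclusion shows that $S_0$ is a flat rooted transversal of $A'$. By Lemma 4.5, $F=\gamma(A')$.

For $t\in D$ we have $t^*\in A_t$, and so $t^*\notin A'$. Since $\gamma(A)$ meets every member of $\mathcal W(A')$, the set $\{s^*\mid s\in S_0\}$ is a transversal of $A'$. Its vertices have the witnesses $Y_{s^*}\subseteq A'$. Lemma 4.2(i) now gives

$$F=\{s^*\mid s\in S_0\}.$$

Let $t\in D$. The witness $Y_{t^*}$ misses $F$. It also misses $z$. Otherwise it would contain the whole path from $t$ to $z$, and hence a vertex of $S_0$, whereas $Y_{t^*}\cap S=\{t\}$.

Put $A''=A-(F\cup\{z\})$. We have shown that every vertex of $\gamma(A)-F$ has a witness inside $A''$. Every member of $\mathcal W(A'')$ meets $\gamma(A)$ and misses $F$, so $\gamma(A)-F$ is a transversal of $A''$. Thus $\gamma(A)-F=\gamma(A'')$ by Lemma 4.2(i). By (4.1) and the induction hypothesis, Step 3 returns $\gamma(A)$.

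By Lemmas 3.3 and 4.5, a call takes $O(\operatorname{vol}(A)\log^2n)$ work outside its recursive calls. These calls are on disjoint subtrees with at most $|A|/2$ vertices each, which gives the bound. □

If (1.2) holds, order the vertices by increasing demand and break ties by decreasing cost. Then $c$ is nonincreasing along the order. Lemmas 4.2 and 4.6, with (2.4), yield the following.

**Theorem 4.7:** *For any order along which $d$ is nondecreasing, the output of the greedy algorithm can be computed in $O(\Gamma(m)\log^3n)$ time. In particular, SOURCE LOCATION can be solved within this bound whenever $c$ satisfies (1.2).*

To obtain explicit bounds, suppose that the capacities are integers in $[0,U]$, where $U\ge1$. Let $M(k)$ bound the time for a maximum flow in a network with $k$ edges and integral capacities at most $(mU)^{O(1)}$. We make the same assumptions on $M(\cdot)$ as on $\Gamma(\cdot)$, and write $M=M(m)$. We use three known results, stated for networks with $k$ edges and positive integral capacities at most $K$.

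- A cut tree can be computed deterministically by maximum flow computations and additional steps, in total time equal to that of one maximum flow times a factor polylogarithmic in $kK$ [11, Theorem 1.1 and its footnote].
- A maximum flow can be computed deterministically in $k^{1+o(1)}\log^{O(1)}(2K)$ time [6].
- A maximum flow can be computed by a Las Vegas algorithm in $k\log^{O(1)}(kK)$ expected time [16, Corollary 5.1].

The first and third are recent preprints. Theorems 3.4 and 4.7 do not depend on them.

Each network $\mathcal N_A$ has integral capacities, which are at most $mU$ after parallel edges are merged. Edges of capacity zero can be discarded, and the cut trees of the connected parts can be joined by edges labeled zero. So we may take $\Gamma(k)=M(k)\log^{O(1)}(mU)$. Demands and costs enter only through comparisons and need not be integral.

**Corollary 4.8:** *Suppose that the capacities are integers in $[0,U]$, that $d$ is arbitrary, and that $c$ is constant or, more generally, satisfies (1.2). Then SOURCE LOCATION can be solved in $\tilde O(M)$ time by a deterministic reduction to maximum flows. It can be solved in $\tilde O(m)$ expected time by a Las Vegas algorithm, and deterministically in $m^{1+o(1)}$ time if $U=n^{O(1)}$.*

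## 5. Hardness Relative to Maximum Flow

The uniform cost case is already as hard as computing a maximum flow value, up to a logarithmic factor.

**Theorem 5.1:** *Let $s\ne t$ be vertices of an undirected network with integral capacities in $[0,U]$. Then $\lambda(s,t)$ can be determined from the optimal values of $O(\log(mU))$ unit cost instances of SOURCE LOCATION on the same graph with the same capacities.*

**Proof.** For an integer $g>0$, put $d(s)=d(t)=g$, and let all other demands be zero. The empty set is infeasible. If $\lambda(s,t)\ge g$, then $\{s\}$ is feasible, so the optimal value is one. If $\lambda(s,t)<g$, then both sides of a minimum $s$–$t$ cut are deficient, so the optimal value is at least two. Binary search over $g\in\{1,\dots,mU\}$ determines $\lambda(s,t)$. □

Condition (1.2) cannot simply be dropped unless P = NP. In the NP-hard star instances of [3, Theorem 5.1], every pair that violates (1.2) contains the same vertex, namely the center.

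## 6. Conclusion

SOURCE LOCATION with arbitrary demands reduces to cut tree computations of total size $O(m\log^2n)$ for uniform costs, and $O(m\log^3n)$ for monotone costs. For integral capacities at most $U$, this improves the $O(nM)$ bound of Arata et al. to $\tilde O(M)$, and hence to $\tilde O(m)$ expected time. By Theorem 5.1, any algorithm for the uniform cost case computes undirected maximum flow values with only a logarithmic overhead. For real capacities, any faster cut tree algorithm carries over through Theorems 3.4 and 4.7. We leave open whether a constant number of cut tree computations suffices.

## References

[1] A. Abboud, R. Kyng, J. Li, D. Panigrahi, M. Probst Gutenberg, T. Saranurak, W. Yuan and W. Yuan: Deterministic almost-linear-time Gomory-Hu trees, arXiv:2507.20354 (2025).

[2] A. Abboud, J. Li, D. Panigrahi and T. Saranurak: All-pairs max-flow is no harder than single-pair max-flow: Gomory-Hu trees in almost-linear time, *Proc. FOCS* (2023).

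[3] K. Arata, S. Iwata, K. Makino and S. Fujishige: Locating sources to meet flow demands in undirected networks, *IPSJ SIG Notes, Algorithms*, **73-4** (2000); journal version in *J. Algorithms*, **42** (2002), 54–68. Statement numbers refer to the former.

[4] M. Bárász, J. Becker and A. Frank: An algorithm for source location in directed graphs, *Operations Research Letters*, **33** (2005), 221–230.

[5] J. L. Bentley and A. C. Yao: An almost optimal algorithm for unbounded searching, *Information Processing Letters*, **5** (1976), 82–87.

[6] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford: A deterministic almost-linear time algorithm for minimum-cost flow, *Proc. FOCS* (2023).

[7] R. Cen, J. Li and D. Panigrahi: Edge connectivity augmentation in near-linear time, *Proc. STOC* (2022); arXiv:2205.04636.

[8] R. E. Gomory and T. C. Hu: Multi-terminal network flows, *J. SIAM*, **9** (1961), 551–570.

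[9] J. van den Heuvel and M. Johnson: Transversals of subtree hypergraphs and the source location problem in digraphs, *Networks*, **51** (2008), 113–119.

[10] J. van den Heuvel and M. Johnson: The external network problem, CDAM Research Report LSE-CDAM-2004-15 (2004).

[11] M. Probst Gutenberg and W. Yuan: Deterministic Gomory-Hu trees in polylog maxflows, arXiv:2612.34901 (2026).

[12] M. Sakashita, K. Makino and S. Fujishige: Minimum cost source location problems with flow requirements, *Algorithmica*, **50** (2008), 555–583.

[13] M. Sakashita, K. Makino, H. Nagamochi and S. Fujishige: Minimum transversals in posi-modular systems, *Proc. ESA* (2006).

[14] D. D. Sleator and R. E. Tarjan: A data structure for dynamic trees, *J. Computer and System Sciences*, **26** (1983), 362–391.

[15] H. Tamura, H. Sugawara, M. Sengoku and S. Shinoda: Plural cover problem on undirected flow networks, *IEICE Trans. Fundamentals*, **J81-A** (1998), 863–869 (in Japanese).

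[16] A. Wice: Maximum flow and minimum-cost flow in near-linear time, arXiv:2612.21496 (2026).
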